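# Level Sets Determine the Mixing Time of Parallel Decoding up to Polynomial Factors for Targets with a Constant Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative masked language model that decodes in parallel runs a Markov chain whose transitions are product distributions. Li et al. (2024) showed that one such chain can be slow. We ask how fast the best one is.

Consider a target on sequences of large length $N$ whose single-token conditionals are bounded below by a constant. Among product-transition chains that preserve the target exactly, the optimal mixing time equals, up to a factor $O(N^5)$, the inverse of a conductance that involves only the *level sets of the likelihood*. The upper bound is an existence result and does not make the transitions efficiently computable.

Level sets can be severe bottlenecks. Every such chain needs $e^{\Omega(N)}$ steps on a mixture of two bigram models, and on an Ising model with bounded degrees and couplings. For any fixed masking ratio, the same holds on a target where the block Gibbs sampler needs only $O(\log N)$ steps. On these targets, polynomial mixing becomes possible if the stationary law may be biased by an inverse polynomial, or if the state may hold linearly many scratch tokens. Neither allowance can be reduced by more than a polynomial or a constant factor, respectively.

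## 1 Introduction

Generative masked language models produce text by repeatedly revising a whole sequence. In each step a network reads the current sequence and outputs one distribution per position, and the new tokens are drawn independently. Li et al. (2024, Section 2.4) identified the Markov chains that large Transformers can run in this way: those whose transitions are *product distributions*. They also separated one such chain, the independent parallel sampler, from the $k$-Gibbs sampler, which resamples $k$ random positions jointly. Their separation has two limitations:

1. *One chain:* The lower bound concerns a particular update rule. A trained network may implement a better one.
2. *Extreme parameters:* For the gap to grow, the couplings must diverge and the masking ratio $k/N$ must tend to one.

They propose designing better chains for strongly dependent targets. This leaves three questions:

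- (Q1) Which property of the target decides whether some product-transition chain mixes quickly?
- (Q2) How much faster than the best such chain can the $k$-Gibbs sampler be?
- (Q3) When all such chains are slow, what must be relaxed?

**Our contributions.** We answer these questions for large $N$ and targets with a constant *margin*, meaning that all single-token conditionals are bounded below by a constant. Like Li et al., we do not limit the size of the network.

- **Level sets are the only bottlenecks.** Up to a factor $O(N^5)$, the best mixing time with exact stationarity is determined by how much mass product transitions can carry out of the sets $\{x:p(x)\ge t\}$ (Theorem 1).
- **Latent heat defeats every product-transition chain.** Suppose that the target has two exponentially concentrated phases, and that their entropy difference exceeds the masked-prediction loss of the more random phase by $\Omega(N)$. Then every such chain that preserves the target is exponentially slow (Theorem 2).
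- **The advantage of $k$-Gibbs** is at most $O(N^5q^k)$ over an alphabet of size $q$ (Corollary 1). At every fixed masking ratio it can be exponential, for a margin that depends on the ratio (Proposition 1).
- **Two relaxations have nearly matching bounds.** Stationary bias $\epsilon$ always permits $O(N^5/\epsilon)$ steps, and $N+1$ scratch tokens always permit $O(N^5)$ steps (Corollary 3). Our examples need $\Omega(\min\{1/\epsilon,e^{cN}\})$ steps even with $cN$ scratch tokens.

## 2 Theoretical framework

### 2.1 Setup and notation

Let $\Omega$ be an alphabet of size $q\ge2$, and let $p$ be a distribution on $\Omega^N$. For $K\subseteq[N]$, we write $x_K$ and $x_{-K}$ for the tokens inside and outside $K$. Logarithms are natural, and inequalities between measures are pointwise. For a chain $P$ with stationary distribution $\pi$, let
$$t_{\rm mix}(P)=\min\{t\ge1:\ \max_x D_{\rm TV}(P^t(x,\cdot),\pi)\le 1/4\}.$$

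**Definition 1 (Rank and parallel decoders).** A distribution has *rank* at most $R$ if it is a mixture of $R$ product distributions. A chain has rank at most $R$ if each of its rows does. A *parallel decoder* is a chain of rank one. We write $T(p)$ for the least mixing time of a parallel decoder $P$ on $\Omega^N$ with $pP=p$.

A parallel decoder need not be reversible or local.

**Assumption 1 (Margin).** The target has full support, and $p(x_i\mid x_{-i})\ge\beta$ for all $x$ and $i$.

This implies $q\le1/\beta$ and $\min_xp(x)\ge\beta^N$. Changing one token changes $p$ by a factor of at most $1/\beta$. A mixture of targets with margin $\beta$ has margin $\beta$.

We use the following standard facts.

**Lemma 1 (Bottleneck bound; Levin and Peres, 2017, Section 7.2).** If $\pi P=\pi$, then for every set $A$,
$$t_{\rm mix}(P)\cdot\sum_{x\in A}\pi(x)P(x,A^c)\ \ge\ \tfrac14\min\{\pi(A),\pi(A^c)\}.$$

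**Lemma 2 (Expansion).**

(a) In the Hamming graph on $\Omega^n$, at least $\min\{|S|,|S^c|\}$ edges leave any set $S$.

(b) There is an absolute constant $d_0$ such that every finite set carries a multigraph with degrees at most $d_0$ for which $\sum_v(f_v-\bar f)^2\le\sum_{\text{edges }uv}(f_u-f_v)^2$ for all $f$. Here $\bar f$ is the mean of $f$.

Part (a) holds because the Laplacian of the Hamming graph has gap $q\ge2$. For (b), Friedman (2008) gives 4-regular graphs of every large order with Laplacian gap at least $1/2$. We double their edges, and use complete graphs for small orders.

### 2.2 Level sets are the only bottlenecks

A *level set* is a set $A=\{x:p(x)\ge t\}$ that is neither empty nor all of $\Omega^N$.

**Definition 2 (Level conductance).** Give each $x\in A$ a distribution $\pi_x$ of rank at most $R$, subject to
$$\nu:=\sum_{x\in A}p(x)\pi_x\le p .$$
Let $\mathrm{cap}_R(A)$ be the largest possible value of $\nu(A^c)$. Set
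$$\Phi_R(p)=\min_{A\text{ level set}}\frac{\mathrm{cap}_R(A)}{\min\{p(A),p(A^c)\}}\le1,$$
with $\Phi_R(p)=1$ for the uniform target.

This is a packing problem, solved separately for each level set. It does not require any Markov chain to exist.

**Theorem 1 (Level conductance determines the best mixing time).** For every $\beta>0$ there are constants $C,N_0$ with the following property. If $N\ge N_0$ and $p$ satisfies Assumption 1, then for every $R\ge1$,
$$\frac1{4\,\Phi_1(p)}\ \le\ T(p)\ \le\ \frac{C\,N^5R}{\Phi_R(p)} .$$

The proof is in Appendix A. Taking $R=1$ gives the characterization. The upper bound is attained by a single time-homogeneous chain, with no extra state and with stationary distribution exactly $p$.

Exactness is the main difficulty. A product distribution cannot split its mass between just two distant sequences, so a Metropolis correction is unavailable. A sequence that moves far away takes all of its mass along, and these masses may be incommensurable. We reserve a few low-probability *carriers* in every small subcube. Some carriers provide mixing. The others cancel the resulting imbalance one probability scale at a time, much as one makes change with smaller and smaller coins.

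**Remark 1.** Our constant $C$ is exponential in a power of $1/\beta$. Some margin is needed. The uniform law on $\{0^N,1^N\}$ has rank two, but a parallel decoder that preserves it is deterministic on its support and never mixes.

#### 2.2.1 Which targets can be decoded quickly?

In all three corollaries of this paper, $p$ satisfies Assumption 1, $N$ is large, and the implied constants depend on $\beta$. The proofs are in Appendix B.

**Corollary 1 (Dependent transitions have a bounded advantage).** Let $Q$ be a convex combination of chains of rank at most $R$, each of which preserves $p$. Then $T(p)=O(N^5R\,t_{\rm mix}(Q))$. In particular,
$$T(p)=O\big(N^5q^k\,t_{\rm mix}(k\text{-Gibbs})\big)\qquad\text{and}\qquad T(p)=O\big(N^5\operatorname{rank}(p)\big).$$

The ferromagnetic clique models of Li et al. have rank at most $N+2$. They therefore have polynomial-time parallel decoders whenever their margin is constant. This includes the Curie–Weiss model at every fixed low temperature, where the 1-Gibbs sampler is exponentially slow (Levin and Peres, 2017, Chapter 15).

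**Corollary 2 (No valley in the likelihood histogram suffices).** Let $0<\psi\le1$. Suppose that every level set $A$, with $t=\min_Ap$, satisfies
$$p\big(\{x:t\le p(x)<t/\beta\}\big)\ge\psi\min\{p(A),p(A^c)\}.$$
Then $T(p)=O(N^6/\psi)$.

This condition depends only on the distribution of $\log p(X)$. The number of modes and the distances between them play no role.

### 2.3 Latent heat slows down every parallel decoder

Let $\mathcal K$ be a partition of $[N]$ into $\chi$ blocks. For each block $K$, let $g_K(\cdot\mid y_{-K})$ be any conditional distribution. The associated *masked-prediction loss* is
$$\ell(y)=\sum_{K\in\mathcal K}-\log g_K(y_K\mid y_{-K}).$$
This is a block pseudolikelihood loss. The predictors $g_K$ need not be consistent with one another.

**Assumption 2 (Two phases with gap $s$).** We have $p=\frac12(p_0+p_1)$ for distributions $p_0,p_1$. There is a set $S$ with $p_0(S)\ge1-\delta$. With probability at least $1-\delta$ over $Y\sim p_1$,
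$$-\log p_1(Y)-\log|S|\ \ge\ \ell(Y)+s .$$

The left side is the entropy difference between the phases, which is the latent heat in units of temperature. The assumption says that it exceeds the masked loss of the more random phase.

**Theorem 2 (The latent heat barrier).** Let Assumption 2 hold. Let $P$ be a chain of rank at most $R$ on $\Omega^{N+m}$, where the last $m\ge0$ tokens are scratch space. Suppose that $P$ has a stationary distribution whose marginal on the first $N$ tokens is within total variation $\epsilon$ of $p$. Then
$$t_{\rm mix}(P)\ \ge\ \frac1{32(\epsilon+\delta+\zeta)},\qquad\text{where }\zeta=\big(Rq^me^{-s}\big)^{1/(\chi+1)} .$$

Theorem 2 needs no margin. Stationarity forces $P(x,y)\le p(y)/p(x)$, so a typical sequence of $p_0$ can enter $p_1$ only by spreading its mass very thinly. The following lemma shows that a product distribution cannot do so while landing on sequences of small masked loss.

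**Lemma 3 (Diffuse product distributions have large masked loss).** For every product distribution $\pi$ and every $\zeta>0$,
$$\pi\big(\{y:\pi(y)\le\zeta^\chi e^{-\ell(y)}\}\big)\le\zeta .$$

Both proofs are in Appendix C.

### 2.4 Two ways around the barrier

Write $U_m$ for the uniform distribution on $\Omega^m$.

**Corollary 3 (Bias or scratch tokens restore fast mixing).**

(a) For $0<\epsilon\le1$, we have $T((1-\epsilon)p+\epsilon U_N)=O(N^5/\epsilon)$.

(b) We have $T(p\otimes U_{N+1})=O(N^5)$.

In part (b), the scratch tokens are independent noise at stationarity.

## 3 Examples

Call a family of binary targets, defined for infinitely many $N$, *hard* if there is $c>0$ with the following property. For large $N$, every chain as in Theorem 2 with $R2^m\le e^{cN}$ satisfies
$$t_{\rm mix}\ge c\min\{1/\epsilon,\ e^{cN}\}.$$
In particular, a hard family has $T(p)=e^{\Omega(N)}$.

**Proposition 1 (Hard targets with a constant margin).** Each of the following is a hard family whose margin does not depend on $N$.

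(a) The equal mixture of two binary bigram models, in which the first bit is uniform and each later bit differs from its predecessor with probability $0.01$ or $0.1$, respectively.

(b) A family of Ising models with bounded degrees, couplings and fields.

(c) For each fixed $\alpha\in(0,1)$, a family on which the $\lceil\alpha N\rceil$-Gibbs sampler mixes in $O(\log N)$ steps. Here the margin and the constants depend on $\alpha$.

The proof is in Appendix D. We also show there that each bigram model in (a) has $T=O(N^7)$. So mixing two easy targets can give a hard one.

Part (c) removes both limitations listed in Section 1. It also shows that the factor $q^k$ in Corollary 1 cannot be replaced by $e^{o(k)}$.

On all three families, Corollary 3(a) is optimal up to a factor $O(N^5)$ when $\epsilon\ge e^{-cN}$. The number of scratch tokens in Corollary 3(b) is optimal up to a constant factor.

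**Remark 2.** These lower bounds concern chains that approximately preserve the target, as an iterative refinement procedure should if it may be run indefinitely. They do not apply to samplers that start from a fixed state and stop at a prescribed time.

## 4 Related works

The closest work is Li et al. (2024), from which we take the model and the question. Product-transition chains are also studied as probabilistic cellular automata (Dai Pra et al., 2002). Dai Pra et al. (2014) constructed an irreversible one that mixes in polynomial time and approximates the two-dimensional Ising model with logarithmically growing coupling. Their chain is local and explicit. Ours is nonlocal, but it is exact and applies to all targets with a constant margin. Zhong et al. (2026) bound the mixing time of a parallel editing chain under a contraction condition. We know of no earlier two-sided bound on $T(p)$ for all targets with a constant margin.

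Work on diffusion language models mostly counts rounds from a fixed initial state. Jiang et al. (2025) and Zhang et al. (2026) separate decoding with and without revision. Wen et al. (2026) and Chen and Wang (2026) prove linear or nearly linear lower bounds for masked diffusion. Stationarity is not required in those settings.

Boyd et al. (2004) posed the fastest mixing problem for chains on a graph. Olesker-Taylor and Zanetti (2021) characterized it by vertex conductance, and showed that bias $\epsilon$ removes the barrier at a cost proportional to $1/\epsilon$. Theorem 1 and Corollary 3(a) are counterparts for the nonconvex constraint that rows be product distributions.

Several ideas in our proofs have earlier sources:

- Moving between states of similar likelihood underlies the equi-energy sampler (Kou et al., 2006) and the slice sampler, whose gap depends only on the volumes of level sets (Natarovskii et al., 2021).
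- First-order transitions are known to slow down particular samplers (Gore and Jerrum, 1999; Bhatnagar and Randall, 2004).
- Theorem 2 counts product components in the manner of converses for common information (Wyner, 1975; Yu and Tan, 2018).
- Appendix A uses Shapley–Folkman rounding (Starr, 1969) and variance contraction for nonreversible chains (Fill, 1991).

## 5 Conclusion

For targets with a constant margin, a parallel decoder can cross every bottleneck in polynomial time once it can cross the level sets of the likelihood. Phases of sufficiently different entropy can prevent this, even for a mixture of two bigram models. It remains open to find the best power of $N$ in Theorem 1, and to determine when a near-optimal decoder can be computed by a small network.

---

# Supplementary Material

## A Proof of Theorem 1: Level conductance determines the best mixing time

If a parallel decoder $P$ preserves $p$, then $\pi_x=P(x,\cdot)$ is feasible in Definition 2. Lemma 1 now gives the lower bound.

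For the upper bound, put $\phi=\Phi_R(p)$ and $\rho=\beta^{-12}$. The construction uses an integer $w$, which Section A.5 fixes as a function of $\beta$. The symbols $C,c$ denote positive constants that depend only on $\beta$ and $w$ and may change from line to line. We take $N$ large in terms of $\beta$ and $w$.

### A.1 Cells, carriers and levels

**Cells.** Split a sequence into a prefix of length $n=N-2w$ and two *registers* of length $w$. List the $M=q^n$ prefixes in a Gray order, so that consecutive prefixes differ in one position. *Cell* $u\in[M]$ consists of the sequences with the $u$-th prefix.

Let $m_u$ be the minimum of $p$ on cell $u$, attained at $y^u$. With $C_0=\beta^{-4w}$, the margin gives
$$p(\text{cell }u)\le C_0m_u. \tag{A.1}$$
If the prefixes of $u$ and $v$ differ in one position, then $\beta\le m_u/m_v\le1/\beta$.

**Carriers.** The *active register* of cell $u$ is the first register if $u$ is odd and the second if $u$ is even. Divide the cell into $w+1$ *pockets*. In pocket $0$, the active register agrees with that of $y^u$. In pocket $i\in[w]$, it first differs from that of $y^u$ at position $i$.

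Each pocket is a product set and contains $y^u$ or a neighbor of $y^u$. Choose a least likely sequence in each pocket and call it the *carrier* of that pocket. Its mass under $p$ lies in $[m_u,m_u/\beta]$.

**Levels.** Let $L=\log(1/\beta)$, and let $I$ be the smallest interval containing all the values $\log(1/m_u)$. Cut $I$ into $J=\max\{1,\lfloor|I|/(6L)\rfloor\}\le N$ equal subintervals. Each has length less than $12L$, and length at least $6L$ if $J\ge2$.

*Level* $V_j$ is the set of cells whose value lies in the $j$-th subinterval from the left. Let $\log(1/\theta_j)$ be the left endpoint of that subinterval. For $u\in V_j$ and any carrier $z$ of $u$,
$$\theta_j/\rho\le m_u\le\theta_j,\qquad \theta_j/\rho\le p(z)\le\rho\theta_j,\qquad \theta_j/\rho\le\theta_{j+1}\le\theta_j/2\quad(j<J). \tag{A.2}$$
Changing one position of a prefix changes its level by at most one. Moreover,
$$|V_j|\ge\binom n2\ge4\rho N. \tag{A.3}$$
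This is clear if $J=1$. Otherwise, the Gray order crosses $I$ in steps of at most $L$, so some cell lies within $L/2$ of the midpoint of the $j$-th subinterval. All prefixes at distance two from that cell's prefix belong to $V_j$.

Let $\Lambda_j$ be the union of the cells in $V_j$, and let $A_j=\Lambda_1\cup\dots\cup\Lambda_j$. For $1\le j<J$, put
$$\mu_j=\min\{p(A_j),p(A_j^c)\},\qquad\gamma_j=\theta_j\min\{|V_j|,|V_{j+1}|\}.$$
Every Hamming edge from $V_{\le j}$ to $V_{>j}$ joins $V_j$ to $V_{j+1}$. So Lemma 2(a) gives $\theta_j\min\{|V_{\le j}|,|V_{>j}|\}\le qN\gamma_j$.

Let $j^*<J$ be the largest $j\ge0$ with $|V_{\le j}|\le M/2$. Using (A.1), we obtain
$$\theta_j|A_j|\le CN\gamma_j\quad(1\le j\le j^*),\qquad\mu_j\le CN\gamma_j\quad(j^*<j<J). \tag{A.4}$$

### A.2 From a balanced plan to a parallel decoder

A *plan* gives instructions to some of the carriers. There are two kinds of instruction:

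- A *jump* sends the mass of carrier $z$ according to a product distribution $\pi_z$ on $\Omega^N$.
- A *shipment* divides the mass of the carrier in stated proportions between two consecutive cells, located anywhere. One proportion may be zero.

The *load* is $\lambda=\sum_{z\text{ jumps}}p(z)\pi_z$. A plan is *light* if $\lambda(\text{cell }u)\le m_u/2$ for all $u$.

The *excess* $e_u$ is the mass that cell $u$ receives under the plan, minus the total mass of its instructed carriers. The excesses sum to zero. We write $e(V)=\sum_{u\in V}e_u$, and call the plan *balanced* if $e\equiv0$.

**Lemma 4 (Realization).** Suppose that a plan is light and balanced, and leaves a carrier without instructions in every cell. Then there is a parallel decoder $P$ with $pP=p$ that follows the plan. In addition, every cell $u$ contains a state $x^u$ such that $P(x^u,\cdot)$ is supported on that cell and gives probability at least $c$ to each of its sequences.

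*Proof.* Ship every uninstructed carrier to its own cell, and let $x^u$ be one such carrier of cell $u$. Each cell now receives exactly the total mass of its carriers.

**Step 1: Rows of the carriers.** Fix a cell $u$. If pocket $i$ has carrier $z_i$, put
$$r_i=p(z_i)-\lambda(\text{pocket }i)\in[m_u/2,\ m_u/\beta].$$
The total mass shipped into the cell is $\sum_ir_i$.

Define a product law $\kappa_u$ on the active register. Position $i$ differs from $y^u$ with probability $r_i/(r_0+r_i+r_{i+1}+\dots+r_w)$, and is then uniform on the other symbols. By telescoping, pocket $i$ has probability $r_i/\sum_{i'}r_{i'}$. Every symbol has probability at least $c$.

For a shipment to cells $u$ and $u+1$, draw the prefix in the stated proportions. This is a product law, since the two prefixes differ in one position. The two cells have different active registers, so we may independently draw one register from $\kappa_u$ and the other from $\kappa_{u+1}$. For a jump, use the row $\pi_z$.

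All these rows are product distributions, and the row of $x^u$ has the stated property. The measure $\iota=\sum_{\text{carriers }z}p(z)P(z,\cdot)$ gives each pocket exactly the mass of its carrier.

**Step 2: Rows of the other states.** Consider a pocket with carrier $z$. Define the parent of $x\ne z$ by replacing the first token where $x$ and $z$ differ with the token of $z$. The parent lies in the pocket, because the pocket is a product set. This gives a tree rooted at $z$.

Let $F(x)$ be the $\iota$-mass of the subtree rooted at $x$. Then $F(x)\le p(z)\le p(x)$. Let $x$ move to its parent with probability $F(x)/p(x)$ and stay put otherwise. This row is a product distribution.

The mass arriving at $x\ne z$ is
$$\iota(x)+\sum_{x'\text{ child of }x}F(x')+p(x)-F(x)=p(x).$$
The mass arriving at $z$ is the $\iota$-mass of the pocket, which is $p(z)$. Hence $pP=p$. ∎

### A.3 Balancing a plan

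**Lemma 5 (Balancing).** For every $D\ge1$ there is an integer $W\ge D$, depending only on $\beta$ and $D$, such that the following holds when $w\ge W$. Suppose that a plan instructs at most $D$ carriers per cell and satisfies
$$|e_u|\le D\theta_j\quad(u\in V_j),\qquad e(V_{\le j})\le D\gamma_j\quad(1\le j<J).$$
Then shipments can be added to obtain a balanced plan that instructs at most $W$ carriers per cell.

*Proof.* We must move mass between cells so that the net outflow from each cell $u$ is $e_u$.

**Step 1: A fractional solution.** For each $j<J$, send mass $D\gamma_j$ from $V_j$ to $V_{j+1}$, spread uniformly at both ends. The remaining excess $e'$ satisfies $e'_u\le(1+\rho)D\theta_j$ on $V_j$, and $e'(V_{\le j})\le0$ for all $j$.

Now, for $j=1,\dots,J$ in turn, send the positive excess in $V_j$ to the unfilled deficits in $V_{\le j}$. These deficits suffice because $e'(V_{\le j})\le0$. None is left at the end, because $e'$ sums to zero.

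We obtain a transport $\sum_jG_j$ with the required net outflows. Here $G_j$ has sources in $V_j$ and destinations of level at most $j+1$, and each source sends at most $2\rho D\theta_j$.

**Step 2: Rounding one level at a time.** For $j=1,\dots,J$, we round the transport $G_j+G'_j$. The extra term $G'_j$ is produced by the previous stage, with $G'_1=0$. It moves mass within $V_j$, at most $4\rho^2\theta_j$ from each source.

Put $b_j=\rho\theta_j$. Under $G_j+G'_j$, let $s(u)$ be the total mass sent by cells $1,\dots,u$, and let $d(u)$ be the total mass that they receive.

Visit the cells of $V_j$ in order. In cell $u$, select unused carriers one at a time while the total mass selected in this stage is at most $s(u)-b_j$. Let $\hat s(u)$ be the mass selected in cells $1,\dots,u$. Then
$$s(u)-b_j<\hat s(u)\le s(u)\quad\text{for all }u.$$
By (A.2), each cell supplies at most $\rho(2\rho D+4\rho^2+\rho)$ carriers.

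Take the selected carriers in order. If the predecessors of a carrier have total mass $\sigma$, ship it wholly to the cell $v$ with $d(v-1)\le\sigma<d(v)$. This cell exists because $\sigma<\hat s(M)\le d(M)$, and its level is at most $j+1$. The mass $\hat d(v)$ delivered to cells $1,\dots,v$ satisfies $|\hat d(v)-d(v)|\le b_j$.

The transport $G_j+G'_j$ has the same net effect as these shipments together with a signed flow
$$E_j(u)=s(u)-d(u)-\hat s(u)+\hat d(u)$$
from each cell $u$ to cell $u+1$. We have $|E_j|\le2b_j$ and $E_j(0)=E_j(M)=0$. Also, $E_j(u)=E_j(u-1)$ whenever $u$ has level at least $j+2$.

Consider a maximal run $u+1,\dots,v-1$ of cells of level at least $j+2$. Then $E_j(u)=\dots=E_j(v-1)$. If the run contains cell $1$ or cell $M$, this value is zero. Otherwise $u,v\in V_{j+1}$. In that case we replace the flow along the run by a direct transport between $u$ and $v$, and put it in $G'_{j+1}$.

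A cell borders at most two runs. It therefore sends at most $4b_j\le4\rho^2\theta_{j+1}$ in $G'_{j+1}$, as required. There are no runs when $j\ge J-1$. What remains of $E_j$ involves only cells of level at most $j+1$.

**Step 3: The remaining flows.** Sum the remaining flows over $j$. Between a cell of level $l$ and a consecutive cell, the total has absolute value at most
$$\sum_{j\ge\max\{1,l-1\}}2b_j\le4\rho^2\theta_l .$$
We carry it exactly with at most $\lceil4\rho^3\rceil$ unused carriers of the sending cell. Each of them is divided between its own cell and the receiving cell.

The plan is now balanced. The number of instructed carriers per cell is bounded in terms of $\rho$ and $D$ alone, which defines $W$. ∎

### A.4 Jumps across the level sets

**Lemma 6 (Jumps).** There is a light plan consisting only of jumps, at most one per cell, such that
$$e(V_{\le j})\le\gamma_j-\eta\mu_j\quad(1\le j<J),\qquad\text{where }\eta=\frac{c\,\phi}{RN^3}\le1 .$$

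*Proof.*

**Step 1: Collecting product measures.** For $1\le l\le j^*$, let $A^{(l)}=\{x:p(x)\ge C_0\theta_l\}$. These sets increase with $l$. By (A.1) and (A.4),
$$A^{(l)}\subseteq A_l,\qquad\Delta_l:=p(A_l\setminus A^{(l)})\le CN\gamma_l .$$
Let $\nu^{(l)}$ attain $\mathrm{cap}_R(A^{(l)})$, with $\nu^{(l)}=0$ if $A^{(l)}$ is empty.

For $j\le j^*$, consider the net outflow $p(A^{(l)}\cap A_j)-\nu^{(l)}(A_j)$.

- If $l<j$, it equals $\nu^{(l)}(A_j^c)\ge0$.
- If $l>j$, it is at least $p(A^{(j)})-p(A_j)=-\Delta_j$.
- If $l=j$, it equals $\nu^{(j)}(A_j^c)\ge\phi(\mu_j-\Delta_j)-\Delta_j\ge\phi\mu_j-2\Delta_j$.

Expand $\frac1N\sum_l\nu^{(l)}\le p$ as a sum of *pieces* $a_\alpha\pi_\alpha$, where each $\pi_\alpha$ is a product distribution. Each piece has a source $x_\alpha$, namely the state whose row contains it, and $a_\alpha\le p(x_\alpha)$. A state is the source of at most $RN$ pieces. Summing the three cases gives
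$$\sum_{x_\alpha\in A_j}a_\alpha-\sum_\alpha a_\alpha\pi_\alpha(A_j)\ \ge\ \frac{\phi\mu_j}N-CN\gamma_j .$$

Define the *class* $i(\alpha)$ to be the least $i\le j^*$ with $a_\alpha\ge2C_0\rho\theta_i$, or $\infty$ if there is none. If $i(\alpha)\le j$, then $x_\alpha\in A^{(j)}\subseteq A_j$. The pieces with $x_\alpha\in A_j$ and $i(\alpha)>j$ have total mass at most $CRN|A_j|\theta_j\le CRN^2\gamma_j$. Hence, for $j\le j^*$,
$$\sum_{i(\alpha)\le j}a_\alpha\pi_\alpha(A_j^c)-\sum_{j<i(\alpha)<\infty}a_\alpha\pi_\alpha(A_j)\ \ge\ \frac{\phi\mu_j}N-CRN^2\gamma_j . \tag{A.5}$$

**Step 2: Assigning pieces to carriers.** Fix $i\le j^*$. By (A.4), class $i$ has at most $RN|A_i|\le CRN^2|V_i|$ pieces. Each has mass at most $C\theta_i$, by minimality of its class or, when $i=1$, by (A.1).

Take one carrier from each cell of $V_i$, and set aside the $2J$ heaviest as *spares*. By (A.3), at least half of the carriers remain. Distribute the pieces of class $i$ evenly among these, and let $z_\alpha$ be the carrier that gets piece $\alpha$.

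Put $\xi=c/(RN^2)$. Consider the polytope of vectors $t\ge0$, indexed by class $i$, with
$$\sum_{\alpha:z_\alpha=z}t_\alpha\le1\quad\text{for each }z,\qquad\sum_\alpha t_\alpha p(z_\alpha)\pi_\alpha(\Lambda_l)=\xi\sum_\alpha a_\alpha\pi_\alpha(\Lambda_l)\quad(l\in[J]).$$
For small $c$ it contains the point $t_\alpha=\xi a_\alpha/p(z_\alpha)$. Choose a vertex $t$.

At most $2J$ coordinates of $t$ are fractional. To see this, add a slack variable for each of the $Z$ non-spare carriers. A vertex has at most $Z+J$ nonzero variables, and every carrier has at least one. So at most $J$ carriers have more than one, and these have at most $2J$ nonzero variables in total. All other variables are $0$ or $1$.

If $t_\alpha=1$, let $z_\alpha$ jump according to $\pi_\alpha$. If $0<t_\alpha<1$, let a fresh spare jump according to $\pi_\alpha$. A spare is at least as heavy as $z_\alpha$. So the jumps from $V_i$ deliver to each $\Lambda_l$ at least $\xi\sum_{i(\alpha)=i}a_\alpha\pi_\alpha(\Lambda_l)$. Their surplus, summed over $l$, is at most $2J\rho\theta_i$.

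**Step 3: Checking the claims.** Each piece is used by at most one carrier, whose mass is at most $\rho\theta_{i(\alpha)}\le a_\alpha/(2C_0)$. Thus $\lambda\le p/(2C_0)$, and the plan is light by (A.1).

For $j\le j^*$, inequality (A.5) gives
$$-e(V_{\le j})\ \ge\ \frac{\xi\phi\mu_j}N-C\xi RN^2\gamma_j-\sum_{i>j}2J\rho\theta_i .$$
The second term is at most $\gamma_j/2$ for small $c$. The last is at most $2N\rho\theta_j\le\gamma_j/2$ by (A.3). This proves the claim with $\eta=\xi\phi/N$.

For $j>j^*$, all jumps start in $V_{\le j}$, so $e(V_{\le j})\le0$. The claim follows because $\eta\mu_j\le\gamma_j$ by (A.4). ∎

### A.5 Completing the plan

We add two families of shipments to the plan of Lemma 6.

**Expander shipments.** Put the multigraph of Lemma 2(b) on each $V_j$. For each edge, ship an unused carrier of one endpoint wholly to the other endpoint. This changes $e_u$ by at most $d_0\rho\theta_j$ for $u\in V_j$, and leaves every $e(V_{\le j})$ unchanged.

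**Links between levels.** Put $\omega_j=\theta_j|V_j|$, so that $\omega_j/\rho\le p(\Lambda_j)\le C_0\omega_j$. Let $o$ be a level with the largest $\omega_o$, and put $\eta'=\eta/(\rho^2N)$.

For each $l\ne o$, let $a=\min\{l,o\}$ and $b=\max\{l,o\}$. Ship $\lceil\eta'\omega_l/\theta_b\rceil$ unused carriers from $V_b$ wholly to cells of $V_a$, spread as evenly as possible. Note that $\omega_l\le\min\{\omega_a,\omega_b\}$. We need three estimates.

- The links take at most $N(\eta'|V_b|+1)\le|V_b|$ carriers from any level $V_b$. So we can take at most one from each cell.
- One link delivers at most $\rho(\eta'\theta_a+2\theta_b)$ to a cell of $V_a$. Links into $V_a$ have distinct values of $b>a$, so together they deliver at most $3\rho\theta_a$ to that cell.
- A link raises $e(V_{\le j})$ only if $l$ and $o$ lie on opposite sides of the cut after level $j$. It then raises it by at most $\rho(\eta'\omega_l+\theta_j)$.

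In the last estimate, the sum of $\omega_l$ over these $l$ is at most $\rho$ times the $p$-mass of their side. It is also at most $N\omega_o\le\rho Np(\Lambda_o)$. So it is at most $\rho N\mu_j$. By (A.3), the links raise $e(V_{\le j})$ by at most $\eta\mu_j+\gamma_j$ in total.

The plan now satisfies $e(V_{\le j})\le2\gamma_j$. It meets all the hypotheses of Lemma 5 with $D=\rho(d_0+4)$, which does not depend on $w$. Fix $w=W(\beta,D)$. Each cell has $w+1$ carriers, so Lemmas 5 and 4 give a parallel decoder $P$ with $pP=p$.

### A.6 The mixing time

Norms and variances are taken under $p$ unless indicated otherwise. Define
$$\mathcal V(f)=\sum_xp(x)\operatorname{Var}_{P(x,\cdot)}(f)=\|f\|^2-\|Pf\|^2,$$
$$\mathcal E(f)=\sum_{x,y}p(x)P(x,y)(f(x)-f(y))^2=\mathcal V(f)+\|f-Pf\|^2 .$$
Let $\operatorname{osc}_uf$ be the maximum minus the minimum of $f$ on cell $u$. The rows of the states $x^u$ give
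$$\sum_um_u(\operatorname{osc}_uf)^2\le C\,\mathcal V(f). \tag{A.6}$$

**Step 1: Within levels.** Let $\bar f_j$ be the average of $f(x^u)$ over $u\in V_j$. Let $\bar f$ be the function equal to $\bar f_j$ on $\Lambda_j$. If carrier $z$ serves the expander edge $uv$, then
$$(f(x^u)-f(x^v))^2\le3\Big((\operatorname{osc}_uf)^2+(\operatorname{osc}_vf)^2+\sum_yP(z,y)(f(z)-f(y))^2\Big).$$
Multiply by $\theta_j$ and sum over edges and levels. Lemma 2(b), together with (A.1), (A.2) and (A.6), gives $\|f-\bar f\|^2\le C\mathcal E(f)$. Stationarity then gives
$$\mathcal E(\bar f)\le2\mathcal E(f)+8\|f-\bar f\|^2\le C\mathcal E(f).$$

**Step 2: Between levels.** The link between $l$ and $o$ carries mass at least $\eta'\omega_l/\rho\ge c\eta'p(\Lambda_l)$. Therefore
$$\mathcal E(\bar f)\ge c\eta'\sum_lp(\Lambda_l)(\bar f_l-\bar f_o)^2\ge c\eta'\operatorname{Var}(\bar f).$$
With Step 1, this yields $\operatorname{Var}(f)\le C\mathcal E(f)/\eta'$.

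**Step 3: Contraction in two steps.** The value $Pf(x^u)$ is an average of $f$ over cell $u$. So $|f-Pf|\le\operatorname{osc}_uf+\operatorname{osc}_u(Pf)$ on that cell. Applying (A.6) to $f$ and to $Pf$ gives
$$\mathcal E(f)\le C\big(\mathcal V(f)+\mathcal V(Pf)\big)=C\big(\|f\|^2-\|P^2f\|^2\big).$$
Thus $\|P^2f\|^2\le(1-c\eta')\|f\|^2$ whenever $f$ has mean zero.

Taking $f=\mathbf 1_B-p(B)$ for an arbitrary set $B$, we get
$$|P^{2t}(x,B)-p(B)|\le\beta^{-N/2}(1-c\eta')^{t/2}.$$
Hence $t_{\rm mix}(P)\le CN/\eta'\le CRN^5/\phi$. ∎

## B Proofs of Corollaries 1–3: Fast parallel decoders

**Proof of Corollary 1.** Fix a level set $A$. By Lemma 1, the flow of $Q$ out of $A$ is at least $\min\{p(A),p(A^c)\}/(4t_{\rm mix}(Q))$. Some chain in the combination has at least this flow, and its rows are feasible in Definition 2. So $\Phi_R(p)\ge1/(4t_{\rm mix}(Q))$, and Theorem 1 applies.

Resampling a fixed set of $k$ positions preserves $p$ and has rank at most $q^k$. For the last bound, take $Q(x,\cdot)=p$. ∎

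A ferromagnetic clique model is a product measure reweighted by $e^{b\sigma^2}$, where $b>0$ and $\sigma$ is the sum of the spins in the clique. For a standard Gaussian $Z$, we have $e^{b\sigma^2}=\mathbb E\,e^{\sqrt{2b}Z\sigma}$. Since $\sigma$ takes at most $N+1$ values, Carathéodory's theorem replaces $Z$ by a variable with at most $N+2$ values. This gives the rank bound stated after Corollary 1.

**Proof of Corollary 2.** At least $\min\{|A|,|A^c|\}$ Hamming edges leave $A$. Each carries flow at least $\beta t$ when its position is resampled. Resampling one fixed position is a parallel decoder that preserves $p$. Choosing the best position gives
$$\mathrm{cap}_1(A)\ge\beta t\min\{|A|,|A^c|\}/N.$$
Now $t|A^c|\ge p(A^c)$, and the hypothesis gives $t|A|\ge\beta\psi\min\{p(A),p(A^c)\}$. So $\Phi_1(p)\ge\beta^2\psi/N$, and Theorem 1 applies. ∎

**Proof of Corollary 3.** Both targets have margin $\beta$. By Theorem 1, it suffices to bound $\Phi_2$ from below.

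(a) Write $U=U_N$ and $\tilde p=(1-\epsilon)p+\epsilon U$, and let $A$ be a level set of $\tilde p$. Let each $x\in A$ spread the amount
$$a_x=\tfrac\epsilon2\big(\tilde p(A)U(x)+U(A^c)\tilde p(x)\big)\le\tilde p(x)$$
according to $U$, and keep the rest of its mass. The total amount spread is $a=\frac\epsilon2\tilde p(A)$.

Each $y$ receives $aU(y)$. This is at most $a_y$ if $y\in A$, and at most $\tilde p(y)$ otherwise, so the choice is feasible. Since $A$ is a level set, $U(A^c)\ge\tilde p(A^c)$. The outflow is therefore at least $\frac\epsilon2\tilde p(A)\tilde p(A^c)$, and $\Phi_2\ge\epsilon/4$.

(b) A level set of $p\otimes U_{N+1}$ has the form $A\times\Omega^{N+1}$, where $A$ is a level set of $p$. Treat each $y\notin A$ as a bin of capacity $p(y)$. Mass placed in bin $y$ is spread uniformly over $\{y\}\times\Omega^{N+1}$.

Go through the states of the level set in any order. Each puts as much of its mass as fits into the first bin that is not full, and keeps the rest. These rows have rank at most two.

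If all bins fill, the outflow is $p(A^c)$. Otherwise, every state that keeps some mass has filled a bin. The total mass kept is then at most $q^N\cdot q^{-N-1}\max_xp(x)\le p(A)/2$. So $\Phi_2\ge1/2$. ∎

## C Proof of Theorem 2: The latent heat barrier

**Proof of Lemma 3.** Let $Y\sim\pi$, let $\pi_K$ be the marginal on $K$, and put $Z_K=g_K(Y_K\mid Y_{-K})/\pi_K(Y_K)$. Since $Y_K$ and $Y_{-K}$ are independent, $\mathbb EZ_K\le1$. Hölder's inequality gives
$$\mathbb E\Big[\big(e^{-\ell(Y)}/\pi(Y)\big)^{1/\chi}\Big]=\mathbb E\prod_{K\in\mathcal K}Z_K^{1/\chi}\le1 .$$
Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Since $t_{\rm mix}\ge1$, we may assume that $\epsilon+\delta+\zeta\le1/4$. Let $\bar p$ be the stationary marginal on the first $N$ tokens. Put
$$\mathcal G=\{y:|S|\,p_1(y)\le e^{-s-\ell(y)}\},$$
so that $p_1(\mathcal G)\ge1-\delta$.

**Step 1: The cut is balanced.** Since $\ell\ge0$, we have $p_1(S)\le\delta+e^{-s}\le\delta+\zeta$. Together with $p_0(S)\ge1-\delta$, this gives $1/4\le\bar p(S)\le3/4$.

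**Step 2: Exceptional destinations.** Let $\mathcal G'=\{y\in\mathcal G\setminus S:\bar p(y)\le p_1(y)\}$. We have $\bar p\le\frac12p_1+\tau$, where $\tau=\frac12p_0+(\bar p-p)^+$ satisfies $\tau(S^c)\le\delta/2+\epsilon$.

If $\bar p(y)>p_1(y)$, then $\bar p(y)\le2\tau(y)$. The other points of $S^c\setminus\mathcal G'$ lie outside $\mathcal G$ and have $\bar p(y)\le p_1(y)$. Hence
$$\bar p(S^c\setminus\mathcal G')\le2\epsilon+2\delta .$$

**Step 3: The flow across the cut.** Weight the rows of the states in $S\times\Omega^m$ by their stationary masses, and project them onto the first $N$ tokens. Their sum has the form $\sum_\alpha a_\alpha\pi_\alpha\le\bar p$, with at most $M=Rq^m|S|$ product distributions $\pi_\alpha$.

The terms with $a_\alpha<\zeta/M$ have total mass at most $\zeta$. For any other term and any $y\in\mathcal G'$,
$$\pi_\alpha(y)\le\frac{Mp_1(y)}\zeta\le\frac{Rq^me^{-s}}\zeta e^{-\ell(y)}=\zeta^\chi e^{-\ell(y)} .$$
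So $\pi_\alpha(\mathcal G')\le\zeta$ by Lemma 3.

The flow out of $S\times\Omega^m$ is therefore at most $2(\epsilon+\delta+\zeta)$. Step 1 and Lemma 1 give the theorem. ∎

## D Proof of Proposition 1: Hard targets with a constant margin

By Theorem 2, a family is hard if it satisfies Assumption 2 with $s=\Omega(N)$, $\delta=e^{-\Omega(N)}$ and $\chi=O(1)$. Let $h$ be the binary entropy function. We use the bound $e^{Nh(a)}$ on the size of a Hamming ball of radius $aN\le N/2$. Below, *typically* means with probability $1-e^{-\Omega(N)}$.

### D.1 Two bigram models

Let $p_0$ and $p_1$ have flip probabilities $0.01$ and $0.1$. Both have margin at least $10^{-4}$.

Let $S$ be the set of sequences with at most $0.02N$ flips. A sample of $p_0$ typically lies in $S$. Since $h(0.02)<0.099$, we have $\log|S|\le0.1N$ for large $N$.

Take the odd and even positions as the two blocks, and the conditionals of $p_1$ as predictors. Then
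$$-\log p_1(y)-\ell(y)=\log p_1(y)-\log p_1(y_{\rm odd})-\log p_1(y_{\rm even}).$$
Under $p_1$, each of the two subsequences is a bigram model with flip probability $0.18$. So each term on the right is a constant plus a sum of bounded independent variables.

We have $h(0.18)-h(0.1)>0.146$. By Hoeffding's inequality, the right side typically exceeds $0.14N$. Thus Assumption 2 holds with $s=0.04N$.

For either model alone, a level set consists of the sequences with at most $r$ flips. The number of flips is binomial, hence unimodal. So the probability of exactly $r$ flips is at least $1/N$ times the mass of the smaller side. Corollary 2 with $\psi=1/N$ gives $T(p_0),T(p_1)=O(N^7)$. ∎

### D.2 An Ising model of bounded degree

Let $N=3n$ with $n$ odd, and fix a small constant $a>0$. Put the multigraph of Lemma 2(b) on $[n]$. Draw $(\sigma,\tau,\tau')\in\{\pm1\}^{3n}$ as follows.

1. Draw $\sigma$ with probability proportional to $\exp\big(a^{-1}\sum_{\text{edges }uv}\sigma_u\sigma_v\big)$.
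2. Independently for each $v$, set $\tau_v=+1$ with probability $1/2$ if $\sigma_v=+1$, and with probability $a$ otherwise.
3. Obtain $\tau'$ by flipping each entry of $\tau$ independently with probability $a$.

The logarithm of a positive function of two spins consists of a constant, two fields and a coupling. So this is an Ising model with bounded degrees and parameters, and it has a constant margin.

Let $p_1$ and $p_0$ be its laws conditioned on $\sum_v\sigma_v>0$ and on $\sum_v\sigma_v<0$. Each event has probability $1/2$.

If both signs occur at least $an$ times in $\sigma$, then Lemma 2(b) gives at least $an/2$ disagreeing edges. Comparing with a constant configuration shows that this event has probability at most $2^ne^{-n}$. So the minority sign typically occurs fewer than $an$ times.

Under $p_0$, the three vectors typically have at most $an$, $3an$ and $5an$ entries equal to $+1$. Let $S$ be the set of sequences with at most $9an$ such entries. Then $\log|S|\le3nh(3a)$.

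Under $p_1$, typically $p_1(\sigma,\tau,\tau')\le p(\tau\mid\sigma)\le2^{-(1-a)n}$. Use the three vectors as blocks. The predictors guess $\sigma_v=+1$, $\tau_v=\tau'_v$ and $\tau'_v=\tau_v$, allowing independent errors with probability $a$. Typically at most $5an$ guesses are wrong. Assumption 2 therefore holds with
$$\frac sn=(1-a)\log2-3h(3a)-5a\log\frac1a-3\log\frac1{1-a},$$
which is positive for small $a$. ∎

### D.3 A separation at every masking ratio

**Step 1: Two nested codes.** Let $k=\lceil\alpha N\rceil$ and $r=\lfloor\alpha^2N/8\rfloor$. Let $H$ be a uniformly random $2r\times N$ matrix over $\mathbb F_2$. Let $\mathcal C_0=\ker H$, and let $\mathcal C_1\supseteq\mathcal C_0$ be the kernel of the first $r$ rows. Call a set of positions *spanning* if its columns have rank $2r$.

Two independent uniform $k$-sets $K,K'$ typically share at least $\alpha^2N/2$ positions. A fixed set of at least that size fails to span with probability at most $2^{2r-\alpha^2N/2}\le2^{-\alpha^2N/4}$.

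Choose $\kappa\in(0,1/2)$ with $h(\kappa)<(\alpha^2/16)\log2$. The probability that $\mathcal C_1$ contains a nonzero word of weight at most $\kappa N$ is at most $e^{Nh(\kappa)}2^{-r}=e^{-\Omega(N)}$.

By Markov's inequality, we can fix $H$ so that $\mathcal C_1$ has distance greater than $\kappa N$ and $K\cap K'$ is typically spanning. In particular, $H$ has full rank.

Fix a small constant $a\le\kappa/8$. Let $p_j$ be the law of a uniform word of $\mathcal C_j$ with each bit flipped independently with probability $a$. The target $p=\frac12(p_0+p_1)$ has margin $a$.

**Step 2: Hardness.** Let $S$ be the set of sequences within distance $2aN$ of $\mathcal C_0$. A sample of $p_0$ typically lies in $S$, and
$$|S|\le2^{N-2r}e^{Nh(2a)},\qquad p_1(y)\le2^{r-N}\quad\text{for all }y.$$
Partition $[N]$ into $O(1/\kappa)$ blocks of size at most $\kappa N/2$. For block $K$, the predictor finds the word of $\mathcal C_1$ nearest to $y$ outside $K$. It predicts that word on $K$, with independent flips of probability $a$.

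Distinct codewords differ in more than $\kappa N/2\ge4aN$ positions outside $K$. Typically the noise has weight at most $2aN$, and then every predictor finds the true codeword. In that case $\ell(y)\le2aN\log\frac1a+N\log\frac1{1-a}$. Assumption 2 holds with
$$s=r\log2-N\Big(h(2a)+2a\log\frac1a+\log\frac1{1-a}\Big),$$
which is $\Omega(N)$ for small $a$.

**Step 3: The $k$-Gibbs sampler is fast.** Let $t=\lceil2\alpha^{-1}\log N\rceil$. With probability $1-o(1)$, the first $t$ masks $K_1,\dots,K_t$ cover $[N]$, and $K_1\cap K_i$ is spanning for every $2\le i\le t$. Fix such masks and any initial state. We show that $X^{(t)}$ has law exactly $p$.

The value $p(x)$ depends only on $Hx$. Since $K_t$ is spanning, every value of $Hx$ arises from equally many completions of the unmasked tokens. So $HX^{(t)}$ has the same law as $HX$ for $X\sim p$.

Let $\mathcal C_0(K)$ be the group of words of $\mathcal C_0$ supported in $K$. Step $i$ makes the law of the state invariant under translation by $\mathcal C_0(K_i)$. Later steps keep this invariance, because they commute with translations by $\mathcal C_0$.

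These subgroups generate $\mathcal C_0$. Indeed, each position $v\notin K_1$ lies in some $K_i$. Since $K_1\cap K_i$ is spanning, some word of $\mathcal C_0(K_i)$ has $v$ as its only nonzero position outside $K_1$. Subtracting such words reduces any word of $\mathcal C_0$ to one in $\mathcal C_0(K_1)$.

Thus $X^{(t)}$ is uniform given $HX^{(t)}$, and its law is $p$. Averaging over the masks gives $t_{\rm mix}\le t$ for large $N$. ∎
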